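\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\re}{\mathbb{R}}
\newcommand{\np}{\mathbf{NP}}
\newcommand{\ptime}{\mathbf{P}}
\newcommand{\etr}{\exists\re}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reach}{\twoheadrightarrow}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Reachability in\\Symmetric Interval Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An augmented interval Markov chain may require chosen pairs of
transitions to be equally likely. We ask what happens when the only
such requirement is symmetry: apart from the moves into two absorbing
states, each transition is as likely as its reverse. The refinements are
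then random walks on undirected weighted graphs, and reachability
probabilities are voltages in resistor networks.

We determine the complexity of reachability in this model and locate the
point at which it jumps. If no two uncertain edges meet (self-loops are
not counted), then the qualitative problem is in $\ptime$ and the exact
problem is $\np$-complete. If the uncertain edges may form vertex-disjoint
paths of two edges, then the qualitative problem is $\np$-complete and the
exact problem is $\etr$-complete. Thus symmetry alone is as hard as
arbitrary equality constraints. Finally, for every fixed
$\varepsilon\in(0,1/2)$, it is $\np$-hard to tell whether the maximum
reachability probability is at least $1-\varepsilon$ or at most
$\varepsilon$. This holds even on graphs of maximum degree three whose
edges vary independently in one common interval of arbitrarily small
fixed width.
\end{abstract}

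\section{Introduction}

An interval Markov chain (IMC)~\cite{JL91} gives a range for each
transition probability and stands for all the Markov chains which respect
these ranges. Since the distributions at different states are chosen
independently, optimal reachability probabilities can be computed in
polynomial time when the intervals are closed~\cite{CHK13}.
Chonev~\cite{Cho17} introduced \emph{augmented} interval Markov chains
(AIMCs), in which specified pairs of transitions must also have the same
probability. He proved that qualitative reachability becomes
$\np$-complete, and that exact reachability lies in $\etr$ and is hard for
the square-root sum problem. Building on his encoding of polynomials,
Junges, Katoen, P\'erez and Winkler~\cite{JKPW21} obtained
$\etr$-completeness; see also~\cite{SCM24}, and~\cite{SP26} for related
results on robust Markov decision processes. The lower bounds for exact
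reachability in~\cite{Cho17,JKPW21} use two features of the general
model. A monomial is evaluated along a one-way chain of transitions, and
an unknown is copied to as many distant transitions as necessary.

One of the most familiar dependencies between transitions offers neither
feature. In models of diffusion, of load balancing or of communication
over two-way links, the probability of moving from $u$ to $v$ may be poorly
known, but it is known to equal that of moving from $v$ to $u$. We call an
AIMC with just these constraints a \emph{symmetric interval Markov chain
(SIMC)}, and we ask whether reachability is easier for SIMCs than for
AIMCs. There is some reason to hope so. Minimising the second largest
eigenvalue modulus of a symmetric chain is a convex problem~\cite{BDX04},
and so is minimising an effective resistance~\cite{GBS08}.

The closest earlier model is that of \v{S}kulj~\cite{Sku16}, who considered
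random walks on graphs with interval weights and fixed total weight at
each vertex. He noted the loss of convexity and gave a local search method
for finite-horizon expectations. When the totals are unconstrained, our
problem is the worst-case tolerance analysis of a resistor network, where
it is classical that extreme voltages occur at extreme values of the
resistors; see~\cite{Kol93,AVB21}. General interval linear systems are
$\np$-hard to analyse~\cite{PR93,RK95}, but their matrices need not come
from networks. To our knowledge, the complexity of reachability under
symmetry constraints has not been determined before.

We show that symmetry does not help, and we identify the source of the
difficulty. Uncertain edges constrain one another only through the
requirement that the probabilities at a common vertex sum to one. Call a
SIMC \emph{uncoupled} if at each vertex either there is at most one
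uncertain edge or the self-loop can absorb all the variation. We prove
three things. First, qualitative reachability is in $\ptime$ for uncoupled
SIMCs (Theorem~\ref{thm:qualP}), but is $\np$-complete as soon as the
uncertain edges may form vertex-disjoint paths of two edges
(Theorem~\ref{thm:qualNP}). Second, exact reachability jumps at the same
point from $\np$-complete (Theorem~\ref{thm:uncoupled}) to $\etr$-complete
(Theorem~\ref{thm:etr}). The latter is our main result: the full
complexity of AIMCs is present even when each unknown is confined to three
neighbouring states of a symmetric chain. Third, unless $\ptime=\np$, the
maximum reachability probability cannot be approximated in polynomial time
within any fixed additive error below $1/2$. This holds for uncoupled SIMCs
of maximum degree three in which all edges have the same narrow interval
(Theorem~\ref{thm:approx}), and hence for the worst-case voltage in a
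network of nominally identical resistors with, say, $1\%$ tolerance.

\section{Preliminaries}

\subsection{Markov chains}

We follow the notation of~\cite{Cho17}. An AIMC
$\mathcal{M}=(V,\Delta,C)$ has a finite vertex set $V$, an interval
$\Delta(u,v)\subseteq[0,1]$ for each $(u,v)\in V^2$, and a set of
constraints $C\subseteq V^4$. Intervals have rational endpoints, each of
which may be included or excluded. A Markov chain $M=(V,\delta)$
\emph{refines} $\mathcal{M}$ if $\delta(u,v)\in\Delta(u,v)$ for all $u,v$,
and $\delta(u,v)=\delta(x,y)$ whenever $(u,v,x,y)\in C$. The refinement is
chosen once and for all. The structure of $\mathcal{M}$ is
\emph{$\epsilon$-known} if all refinements have the same non-zero
transitions and the probabilities of these are bounded away from zero.

A \emph{SIMC} is an AIMC with two absorbing \emph{sinks} $S$ and $F$ and
with
\[
C=\{(u,v,v,u) : u,v\in V\setminus\{S,F\}\}.
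\]
The other vertices are \emph{inner}. Some exception to symmetry is needed,
as all reachability probabilities in a fully symmetric finite chain are
$0$ or $1$. The \emph{reachability problem} asks, given a SIMC, an inner
vertex $s$, a rational $\tau\in[0,1]$ and ${\sim}\in\{\leq,\geq\}$, whether
some refinement $M$ satisfies $\prob^M(s\reach S)\sim\tau$. The
\emph{qualitative} problem is the case $\tau\in\{0,1\}$.

An \emph{edge} is an unordered pair $e=uv$ of distinct vertices, with $u$
inner. Its interval $\Delta(e)$ is $\Delta(u,v)\cap\Delta(v,u)$ if $v$ is
inner, and $\Delta(u,v)$ otherwise. Pairs with interval $\{0\}$ are
treated as absent, and self-loops are not edges. A refinement amounts to a
choice of values $c_e\in\Delta(e)$ satisfying the \emph{row condition}
\[
1-\sum_{e\ni v}c_e\in\Delta(v,v)
\]
at each inner vertex $v$. Its \emph{support} is the set of edges with
$c_e>0$. An edge is \emph{uncertain} if its interval has more than one
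point, and these edges form the \emph{uncertainty graph}.

A SIMC is \emph{uncoupled} if every inner vertex either meets at most one
uncertain edge or satisfies its row condition for all choices of
$c_e\in\Delta(e)$. Each row condition then restricts at most one
coordinate. Hence the refinements form a box $\prod_e I_e$, possibly empty,
whose sides can be computed in polynomial time. In particular, a SIMC is
uncoupled if its uncertainty graph is a matching.

\subsection{Electrical networks}

We view $c_e$ as a conductance and $1/c_e$ as a resistance, and use the
following standard facts~\cite{DS84}. Suppose that every inner vertex is
connected to a sink in the support. Then the \emph{potential}
$\phi(v)=\prob^M(v\reach S)$ is the only function with $\phi(S)=1$ and
$\phi(F)=0$ which is \emph{harmonic} at each inner vertex $v$, meaning that
$\sum_{e=vu}c_e(\phi(v)-\phi(u))=0$. It is also the only minimiser of the
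\emph{energy} $\sum_{e=uv}c_e(\phi(u)-\phi(v))^2$ with these boundary
values. Conductances add in parallel and resistances add in series.
Multiplying all conductances by a positive constant leaves $\phi$
unchanged, so any network can be scaled down and completed to a Markov
chain by self-loops.

\subsection{Existential theory of the reals}

The class $\etr$ consists of the problems which reduce in polynomial time
to the truth of existential first-order sentences over the ordered field
of reals. It contains $\np$, and it contains the reachability problem for
all AIMCs~\cite{Cho17,JKPW21}. We use the following complete problem, due
to Abrahamsen, Adamaszek and Miltzow~\cite{AAM22}.

\begin{theorem}\label{thm:inv}
It is $\etr$-complete to decide whether a system of equations of the forms
$z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$ has a solution with all variables in
$[1/2,2]$.
\end{theorem}

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the
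corresponding operator norm of a matrix.

\section{Qualitative case}

The conditions $\geq0$ and $\leq1$ only ask whether a refinement exists,
which is a linear programming problem. We therefore consider whether
probability $0$ or probability $1$ can be achieved. In this section, paths
may end in a sink but may not pass through one.

\begin{theorem}\label{thm:qualP}
For uncoupled SIMCs, qualitative reachability is decidable in polynomial
time.
\end{theorem}
\begin{proof}
Assume that the box $\prod_e I_e$ is non-empty. Call $e$ \emph{forced} if
$0\notin I_e$ and \emph{available} if $I_e\neq\{0\}$. The supports of the
refinements are exactly the sets of available edges which contain all the
forced ones. Thus probability $0$ is achievable if and only if there is no
path of forced edges from $s$ to $S$.

Let $Z$ be the set of inner vertices with a path of forced edges to $F$.
We claim that probability $1$ is achievable if and only if some path of
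available edges from $s$ to $S$ avoids $Z$. If a refinement achieves
probability $1$, then its support contains a path from $s$ to $S$, and this
path avoids $Z$ because $F$ is unreachable. Conversely, given such a path,
let the support consist of its edges and the forced edges. Every inner
vertex reachable from $s$ is joined by forced edges to an inner vertex of
the path. Hence it is not adjacent to $F$, and by symmetry it can reach
$S$. So $S$ is reached almost surely. Both criteria can be checked by
graph search.
\end{proof}

\begin{theorem}\label{thm:qualNP}
For general SIMCs, qualitative reachability is $\np$-complete. Hardness
holds both for probability $1$ and for probability $0$, even when every
component of the uncertainty graph is a path of two edges.
\end{theorem}
\begin{proof}
For membership, guess a support, check by linear programming (with strict
inequalities) that some refinement has this support, and analyse the
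resulting graph.

For hardness we reduce from 3-SAT. Let $\kappa=1/|V|$, where $V$ is the
final vertex set. A \emph{fork} from $a$ to $\{b,b'\}$ consists of three
new vertices $u,v,w$, edges $av$, $ub$ and $wb'$ of fixed probability
$\kappa$, and edges $vu$ and $vw$ with interval $[0,\kappa]$. The self-loop
at $v$ has fixed probability $1-2\kappa$, so that $c_{vu}+c_{vw}=\kappa$.
All other inner self-loops have interval $[0,1]$. In every refinement, the
fork connects $a$ to at least one of $b,b'$, and it can be set to connect
$a$ to either one alone.

Take vertices $s$ and $z$, edges $sS$ and $zF$ of probability $\kappa$, and
one vertex per literal. For each variable $x$, add a fork from $s$ to
$\{x,\overline{x}\}$ and a fork from $z$ to $\{x,\overline{x}\}$. For each
clause $l_1\vee l_2\vee l_3$, add a new vertex $y$, a fork from $s$ to
$\{l_1,y\}$ and a fork from $y$ to $\{l_2,l_3\}$. A refinement achieves
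probability $1$ if and only if its support has no path from $s$ to $z$.

Given such a refinement, declare a literal true if it is connected to $s$.
For each variable, one literal is connected to $s$ and the other to $z$,
so this is an assignment. The forks of a clause connect $s$ to one of its
literals, so the assignment satisfies the formula.

Conversely, take a satisfying assignment. Set the variable forks to
connect $s$ to the true literals and $z$ to the false ones. In a clause
where $l_1$ is true, connect $s$ to $l_1$ and $y$ to $l_2$, leaving $y$ as
a dead end. In any other clause, connect $s$ to $y$ and $y$ to a true
literal. No path then joins $s$ to $z$.

Exchanging $S$ and $F$ gives the result for probability $0$.
\end{proof}

\section{Uncoupled edges}

We turn to arbitrary thresholds. The upper bound in the next theorem rests
on the classical fact that a conductance enters the network equations
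through a matrix of rank one. We give the argument in full in order to
cover open intervals and vanishing edges.

\begin{theorem}\label{thm:uncoupled}
Reachability for uncoupled SIMCs is $\np$-complete, and every positive
instance has a rational witness of polynomial size. Hardness holds even
when the structure is $\epsilon$-known and the uncertainty graph is a
matching.
\end{theorem}
\begin{proof}
Hardness follows from Theorem~\ref{thm:approx} below. A rational
refinement can be checked in polynomial time, so it suffices to find a
small witness. We treat $\geq$; the case $\leq$ differs only by a sign.

Let $c^*$ be any witness. Freeze each coordinate $c^*_e$ which is an
endpoint of $I_e$, and let the others range over the interiors of their
intervals. This gives a relatively open box $\Phi\ni c^*$ of refinements,
all with the same support. If $s$ cannot reach $S$ in this support, then
the probability is $0$ throughout $\Phi$, and the centre of $\Phi$ is a
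witness.

Otherwise, write the harmonic equations on the inner vertices reachable
from $s$ as $L(c)\phi=b(c)$, where $b(c)_v=c_{vS}$. The matrix $L(c)$ is
positive definite for $c\in\Phi$, and
\[
\prob(s\reach S)-\tau=\frac{\psi(c)}{\det L(c)},\qquad
\psi(c)=-\det\begin{pmatrix}L(c)&b(c)\\ \mathbf{1}_s^\top&\tau\end{pmatrix},
\]
where $\mathbf{1}_s$ is the indicator vector of $s$. An edge $uv$ between
inner vertices contributes
$c_{uv}(\mathbf{1}_u-\mathbf{1}_v)(\mathbf{1}_u-\mathbf{1}_v)^\top$ to the
bordered matrix, and an edge to a sink affects a single row. Hence $\psi$
is affine in each coordinate separately. It follows that $\psi(c^*)$,
which is non-negative, is an average with strictly positive weights of the
values of $\psi$ at the corners of the closure of $\Phi$.

If all these values are zero, then the centre is a witness. If not, then
some corner has a positive value. Being a determinant of polynomial bit
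size, this value is at least $2^{-p}$, where $p$ is polynomial in the size
of the input. The partial derivatives of $\psi$ on the unit cube are at
most exponentially large. So $\psi$ stays positive when we move from that
corner a fraction $2^{-p'}$ of the way to the centre, for a suitable
polynomial $p'$. The point obtained lies in $\Phi$ and is the required
witness.
\end{proof}

\section{Hardness for the existential theory of the reals}

Now suppose that two uncertain edges meet at a vertex whose self-loop is
fixed. They share one unknown, which enters the energy once with a
positive sign and once with a negative sign. We will encode a system of
equations using only these two occurrences of each unknown. There are
three steps: we rewrite the system, we turn it into a question about the
inverse of a symmetric matrix close to the identity, and we realise this
matrix exactly by a network.

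Let $B=[-1/3,1/3]$, and for $m\in B^n$ put
\[
h(m)=(\xi_1,\zeta_1,\dots,\xi_n,\zeta_n)^\top,\qquad
\xi_j=\frac1{1+m_j},\quad \zeta_j=\frac1{1-m_j}.
\]

\begin{lemma}\label{lem:linear}
Given a rational matrix $A$ with $2n$ columns and $\|A\|\leq1$, it is
$\etr$-hard to decide whether $Ah(m)=0$ for some $m\in B^n$.
\end{lemma}
\begin{proof}
Take a system as in Theorem~\ref{thm:inv}. By adding a variable, we may
assume that it contains the equation $z_1=1$. The substitution
$z_j=(1-m_j)/(1+m_j)$ is a bijection from $B$ to $[1/2,2]$, and it gives
$\xi_j=(1+z_j)/2$ and $\zeta_j=(1+1/z_j)/2$. Thus $z_i=1$ becomes
$\xi_i=\zeta_i$, and $z_iz_j=1$ becomes $\xi_i=\zeta_j$. Since $\xi_1=1$ is
enforced, $z_i+z_j=z_k$ becomes $\xi_i+\xi_j=\xi_k+\xi_1/2$. These
equations are linear and homogeneous in $h(m)$, so they can be scaled to
make $\|A\|\leq1$.
\end{proof}

Call a diagonal matrix $X(x)$ of order $2N$ \emph{paired} if its diagonal
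lists $x_1,-x_1,\dots,x_N,-x_N$ in some order. In the next lemma, each
$m_j$ is represented by two unknowns. They are placed in a cell of four
coordinates in which the first-order effects cancel, leaving a penalty
quadratic in their difference. When the two agree, the cell exposes two
copies of each of $\xi_j$ and $\zeta_j$. Any number of equations can read
these copies through constant matrix entries, so no further occurrence of
an unknown is needed.

\begin{lemma}\label{lem:matrix}
Let $A$ be as in Lemma~\ref{lem:linear}, let $N=2n$, and let
$\rho\in(0,1/10]$ be rational. In polynomial time one can compute a paired
matrix $X(x)$, a symmetric rational matrix $L$ and rational vectors $a,b$,
with $\|L-I\|,\|a\|,\|b\|\leq\rho$, such that
\[
f(x):=a^\top\bigl(L+X(x)\bigr)^{-1}b\leq0\qquad\text{for all }x\in B^N.
\]
Equality holds if and only if $x=(m_1,m_1,\dots,m_n,m_n)$ with $Ah(m)=0$.
\end{lemma}
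\begin{proof}
Let $t=1+\rho/5$ and
\[
R=\frac12\begin{pmatrix}t+t^{-1}&t-t^{-1}\\ t-t^{-1}&t+t^{-1}\end{pmatrix},
\qquad k=\frac{t^2+t^{-2}}2,\qquad g=\frac{t^2-t^{-2}}2 .
\]
The eigenvalues of $R$ are $t$ and $t^{-1}$, and
\[
R\diag(1,-1)R=\diag(1,-1),\qquad
R^{-2}=\begin{pmatrix}k&-g\\-g&k\end{pmatrix},\qquad k^2-g^2=1 .
\]
Also $k\geq1$ and $0<g\leq t^2-1\leq\rho/2\leq1/20$.

\emph{The cells.} Divide the $4n$ coordinates into $n$ consecutive cells
of four. In cell $j$, let the diagonal of $X$ be
$(x_{2j-1},-x_{2j},-x_{2j-1},x_{2j})$. For $x\in B^N$, define $m\in B^n$
and $d\in\re^n$ by $x_{2j-1}=m_j+d_j$ and $x_{2j}=m_j-d_j$. Let
$\mathbf{R}$ be the block diagonal matrix made of $2n$ copies of $R$, and
put
\[
G=I+\mathbf{R}^{-1}X\mathbf{R}^{-1}.
\]
Then $\|G-I\|\leq t^2/3\leq0.35$, so $\|G^{-1}\|\leq2$. Cell $j$ of $G$
consists of the two blocks
\[
I\pm\bigl(m_j\diag(1,-1)+d_jR^{-2}\bigr)=
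\begin{pmatrix}1\pm(kd_j+m_j)&\mp gd_j\\ \mp gd_j&1\pm(kd_j-m_j)\end{pmatrix},
\]
the one with the upper signs coming first. Their determinants are
$D_j^\pm=1\pm2kd_j+d_j^2-m_j^2$, and these lie in $(0,2)$ by the bound on
$\|G-I\|$. Let $\hat a$ equal $(0,1,0,1)$ and $\hat b$ equal $(1,0,1,0)$ in
every cell. Then
\begin{equation}\label{eq:cell}
\hat a^\top G^{-1}\hat b
=\sum_j\left(\frac{gd_j}{D_j^+}-\frac{gd_j}{D_j^-}\right)
=-\sum_j\frac{4kg\,d_j^2}{D_j^+D_j^-}\leq-g\|d\|^2 .
\end{equation}

Let $G_0$ be obtained from $G$ by keeping $m$ and setting $d=0$. Write
\[
p=G^{-1}\hat b,\qquad q=G^{-1}\hat a,\qquad
p_0=G_0^{-1}\hat b,\qquad q_0=G_0^{-1}\hat a .
\]
In cell $j$, the vector $p_0$ is $(\xi_j,0,\zeta_j,0)$ and $q_0$ is
$(0,\zeta_j,0,\xi_j)$. Both have norm at most $3/\sqrt2$ there, while
$G-G_0$ has norm $t^2|d_j|$. Since $p-p_0=-G^{-1}(G-G_0)p_0$, and likewise
for $q$, we get
\begin{equation}\label{eq:close}
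\|p-p_0\|,\ \|q-q_0\|\leq\eta,\qquad\text{where }\eta:=5\|d\|.
\end{equation}

\emph{The equations.} Let $\Pi:\re^{4n}\to\re^{2n}$ select the first and
third coordinates of each cell, and let $\Pi'$ select the fourth and
second, in that order. Put
\[
U=A\Pi,\qquad W=A\Pi',\qquad E=U^\top W+W^\top U,\qquad r=Ah(m).
\]
The matrix $E$ is symmetric, does not depend on $x$, and has norm at most
$2$. We have $Up_0=Wq_0=r$ and $Wp_0=Uq_0=0$. Therefore $Ep_0=W^\top r$,
$Eq_0=U^\top r$ and $q_0^\top Ep_0=\|r\|^2$. With~\eqref{eq:close}, this
gives
\begin{gather}
\|Ep\|,\ \|Eq\|\leq\|r\|+2\eta,\label{eq:small}\\
q^\top Ep\geq\|r\|^2-2\eta\|r\|-2\eta^2\geq\tfrac12\|r\|^2-4\eta^2.
\label{eq:square}
\end{gather}

Let $\theta=g/250$ and $H=G+\theta E$. Then $\|H-I\|\leq1/2$, so
$\|H^{-1}\|\leq2$. Applying the resolvent identity twice yields the exact
formula
\begin{equation}\label{eq:resolvent}
\hat a^\top H^{-1}\hat b=\hat a^\top G^{-1}\hat b-\theta\,q^\top Ep
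+\theta^2(Eq)^\top H^{-1}(Ep).
\end{equation}
By~\eqref{eq:small} and $\theta\leq1/16$, the last term is at most
$4\theta^2\|r\|^2+16\theta^2\eta^2\leq\theta\|r\|^2/4+\theta\eta^2$.
Together with~\eqref{eq:cell} and~\eqref{eq:square}, this shows that
\[
\hat a^\top H^{-1}\hat b\leq-g\|d\|^2-\frac\theta4\|r\|^2+5\theta\eta^2
=-\frac g2\|d\|^2-\frac\theta4\|r\|^2 .
\]
So the left-hand side is negative unless $d=0$ and $r=0$. In that case all
three terms in~\eqref{eq:resolvent} vanish.

Finally, let $L=\mathbf{R}(I+\theta E)\mathbf{R}$. Then
$\|L-I\|\leq(t^2-1)+2\theta t^2\leq\rho$ and $L+X=\mathbf{R}H\mathbf{R}$.
Take $a=\omega\mathbf{R}\hat a$ and $b=\omega\mathbf{R}\hat b$ with
$\omega=\rho/(2N)$. These have norm at most $\rho$, and
$f(x)=\omega^2\,\hat a^\top H^{-1}\hat b$.
\end{proof}

\begin{theorem}\label{thm:etr}
Reachability for SIMCs is $\etr$-complete. Hardness holds for threshold
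$1/2$ and either relation, even when the structure is $\epsilon$-known and
every component of the uncertainty graph is a path of two edges.
\end{theorem}
\begin{proof}
Membership is inherited from AIMCs. For hardness, take $A$ as in
Lemma~\ref{lem:linear}, let $N=2n$ and $\kappa=1/(10N)$, and apply
Lemma~\ref{lem:matrix} with $\rho=\kappa/8$. We first write down an energy
and then check that it belongs to a network.

The vertex set $V$ consists of triples $(u_i,v_i,w_i)$ for
$i=0,\dots,N$, where $(u_0,v_0,w_0)=(S,s,F)$. For $\phi:V\to\re$, define
the linear forms
\[
\pi=\phi(S)-\phi(F),\qquad \sigma=\phi(s)-\frac{\phi(S)+\phi(F)}2,\qquad
\mu_i=\phi(u_i)+\phi(v_i)+\phi(w_i),
\]
and, for $i\geq1$,
\[
\alpha_i=\phi(u_i)-\phi(v_i),\quad \beta_i=\phi(w_i)-\phi(v_i),\quad
y_i^+=\frac{3\alpha_i-\beta_i}2,\quad y_i^-=\frac{\alpha_i-3\beta_i}2 .
\]
Let $y\in\re^{2N}$ have $y_i^\pm$ in the position where $X(x)$ has
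$\pm x_i$. For $x\in B^N$, consider the quadratic form
\[
\mathcal{E}_x(\phi)=y^\top\bigl(L+X(x)\bigr)y+2\pi\,b^\top y
+2\sigma\,a^\top y+2\sigma^2+\frac{\pi^2}2
+\kappa\sum_{0\leq i<j\leq N}(\mu_i-\mu_j)^2 .
\]
It does not change when a constant is added to $\phi$, so the rows of its
symmetric matrix sum to zero. Hence
$\mathcal{E}_x(\phi)=\sum_{\{u,v\}}c_{uv}(x)(\phi(u)-\phi(v))^2$, where
$-c_{uv}(x)$ is the $(u,v)$ entry of that matrix.

\emph{The conductances are positive.} Split $\mathcal{E}_x$ into three
parts. The first is $y^\top(I+X)y+2\sigma^2+\pi^2/2$. It is described by
the identities
\begin{align*}
(1+x_i)(y_i^+)^2+(1-x_i)(y_i^-)^2
&=(1+2x_i)\alpha_i^2+(1-2x_i)\beta_i^2+\tfrac32(\alpha_i-\beta_i)^2,\\
2\sigma^2+\pi^2/2&=(\phi(s)-\phi(S))^2+(\phi(s)-\phi(F))^2 .
\end{align*}
Thus, for $i\geq1$, it contributes $1+2x_i$ to $u_iv_i$, $1-2x_i$ to
$v_iw_i$ and $3/2$ to $u_iw_i$. It also contributes $1$ to each of $sS$ and
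$sF$.

The second part is the sum with coefficient $\kappa$. It contributes
$\kappa$ to each pair of vertices from different triples, and
$-N\kappa=-1/10$ to each pair within a triple.

The third part is $y^\top(L-I)y+2\pi\,b^\top y+2\sigma\,a^\top y$. For the
indicator function of a vertex, either $\|y\|\leq2$ and $\pi=\sigma=0$, or
$y=0$ and $|\pi|,|\sigma|\leq1$. Hence every matrix entry of this part has
absolute value at most $4\rho=\kappa/2$.

Adding up, we find $\kappa/2\leq c_{uv}(x)\leq2$ for every pair other than
$\{S,F\}$. That pair only adds a constant to the energy once the boundary
values are fixed, and we discard it. The only conductances which depend on
$x$ are those of $u_iv_i$ and $v_iw_i$ for $i\geq1$, and for each $i$ their
sum is constant.

\emph{The chain.} Divide all conductances by $4|V|$, so that the total at
each vertex is at most $1/2$. Let the interval of each edge be the range of
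its conductance over $x\in B^N$. For $i\geq1$, fix the self-loop at $v_i$
to be one minus the constant total at $v_i$. Give the other inner
self-loops the interval $[1/2,1]$. The refinements of this SIMC are in
bijection with the points $x\in B^N$. Its structure is $\epsilon$-known,
and its uncertainty graph consists of the disjoint paths $u_iv_iw_i$ for
$i\geq1$.

\emph{The reachability probability.} The potential of the refinement $x$
minimises $\mathcal{E}_x$ subject to $\phi(S)=1$ and $\phi(F)=0$. On this
affine space we have $\pi=1$ and $\mu_0=3/2+\sigma$, and
$y,\sigma,\mu_1,\dots,\mu_N$ form a system of coordinates. At the minimum,
therefore, every $\mu_i$ equals $\mu_0$, and
\[
\bigl(L+X(x)\bigr)y=-b-\sigma a,\qquad 2\sigma+a^\top y=0 .
\]
Eliminating $y$ gives
\[
\prob(s\reach S)=\frac12+\sigma
=\frac12+\frac{f(x)}{2-a^\top(L+X(x))^{-1}a}.
\]
The denominator is positive, since $\|(L+X(x))^{-1}\|\leq2$ and
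$\|a\|\leq\rho$. By Lemma~\ref{lem:matrix}, some refinement has
$\prob(s\reach S)\geq1/2$ if and only if $Ah(m)=0$ for some $m\in B^n$. The
whole construction takes polynomial time. A sink is reached almost surely,
so exchanging $S$ and $F$ proves hardness for $\leq$.
\end{proof}

\begin{remark}
The witnesses in this reduction correspond one-to-one, by rational maps,
to the solutions of the original system. For example, the equations
$z_1=1$, $z_2z_3=1$ and $z_3+z_3=z_2$ give a SIMC whose only witness is
irrational, in contrast with Theorem~\ref{thm:uncoupled}.

If larger components are allowed in the uncertainty graph, then inner
self-loops can be avoided altogether. Replace the loop at $v$ by a triangle
$vv'v''$ on two new vertices without loops, with interval $\Delta(v,v)/2$
on $vv'$ and $vv''$ and interval $[1/2,1]$ on $v'v''$. The row conditions
make $c_{vv'}=c_{vv''}$ equal to half the old loop probability, and the
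triangle carries no current.

The fixed edges in our reduction form a dense graph. We leave open whether
$\etr$-hardness also holds for graphs of bounded degree.
\end{remark}

\section{Approximate case}

Approximate reachability is in $\np$ for AIMCs with $\epsilon$-known
structure~\cite{Cho17}. We show that it is $\np$-hard for very simple
SIMCs, even with a gap arbitrarily close to $1$. As in the work of Poljak
and Rohn on interval matrices~\cite{PR93}, we start from maximum cut. We
use the following consequence of the PCP theorem~\cite{PY91,ALMSS98}.

\begin{lemma}\label{lem:cut}
There are rationals $0<\beta<\alpha\leq1$ for which it is $\np$-hard to
distinguish, among loopless multigraphs with $m$ edges, those with a cut of
at least $\alpha m$ edges from those in which every cut has at most
$\beta m$ edges.
\end{lemma}

We also need a standard estimate for functions which are almost harmonic.

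\begin{lemma}\label{lem:inject}
Let $Z$ be a set of vertices in a network, such that every other vertex is
joined to $Z$ by a path of total resistance at most $R$. If
$|\psi|\leq\eta$ on $Z$ and
\[
\sum_{v\notin Z}\Bigl|\sum_{e=vu}c_e\bigl(\psi(v)-\psi(u)\bigr)\Bigr|\leq J,
\]
then $|\psi|\leq\eta+RJ$ everywhere.
\end{lemma}
\begin{proof}
Let $J_v$ be the inner sum. Let $\psi_v$ be the potential produced by
injecting a unit current at $v$ with $Z$ held at zero. Then $\psi_v$ is
non-negative and largest at $v$, where it equals the effective resistance
between $v$ and $Z$. This is at most $R$. The function
$\psi-\sum_vJ_v\psi_v$ is harmonic outside $Z$ and agrees with $\psi$ on
$Z$, so its absolute value is at most $\eta$ by the maximum principle.
\end{proof}

The proof below amplifies a small bias by majority voting. The underlying
phenomenon, that bounded changes of conductances can accumulate and
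redirect a random walk, goes back to Lyons~\cite{Lyo87}.

\begin{theorem}\label{thm:approx}
Fix rationals $\lambda\in(1,2]$ and $\varepsilon\in(0,1/2)$. Given an
uncoupled SIMC with $\epsilon$-known structure and maximum degree three, it
is $\np$-hard to distinguish the case where some refinement has
$\prob(s\reach S)\geq1-\varepsilon$ from the case where all refinements
have $\prob(s\reach S)\leq\varepsilon$. This remains true under either one
of the following restrictions:
\begin{enumerate}
\item every edge has the interval $[1/8,\lambda/8]$;
\item the uncertainty graph is a matching.
\end{enumerate}
\end{theorem}
\begin{proof}
We work with networks, possibly with parallel edges, in which each edge has
a \emph{nominal} conductance $w_e$. A \emph{setting} is a choice of
$c_e\in[w_e,\lambda w_e]$ for every $e$.

At first our networks will be \emph{layered}. This means that the vertices
are partitioned into layers $V_0=\{S,F\},V_1,\dots,V_\ell$, and that each
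vertex of $V_j$, for $j\geq1$, is joined to an earlier layer by a path of
edges of level $j$. Here the \emph{level} of an edge is the larger of the
layer indices of its ends. The \emph{ideal potential} of a setting is $1$
at $S$, is $0$ at $F$, and is harmonic at each vertex of $V_j$ with respect
to the edges of level $j$ alone. Thus it is computed layer by layer, and
later layers do not affect earlier ones.

\emph{Step 1: a constant gap for the ideal potential.} Take a multigraph as
in Lemma~\ref{lem:cut}, and define the constants
\[
y_-=\frac{\lambda}{2\lambda+1},\quad y_+=\frac{\lambda}{\lambda+2},\quad
\theta=\frac{\lambda-1}{2(\lambda+1)},\quad \nu=\theta(y_+-y_-),\quad
w=\lambda-1+\nu(\alpha+\beta).
\]
Note that $y_-<y_+\leq1/2$ and $0<w\leq2$. We build a gadget with three
layers.
\begin{itemize}
\item For each vertex $i$ of the multigraph, layer 1 has vertices $u_i,v_i$
on a path $Fu_iv_iS$ whose edges have nominal conductance $1$.
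\item For each edge $ij$, layer 2 has a vertex $z_{ij}$, joined to $u_i$
and $u_j$ with nominal conductance $1$.
\item Layer 3 is the single vertex $s$. For each edge $ij$, it has four
edges, to $z_{ij}$, $v_i$, $v_j$ and $F$, with nominal conductances $1$,
$1/2$, $1/2$ and $w$ respectively.
\end{itemize}
Let $\phi$ be the ideal potential and let
$Q=\sum_{e=sv}c_e(\phi(v)-1/2)$. Then $\phi(s)-1/2$ is $Q$ divided by the
total conductance at $s$, and this total is at most $8m$.

We maximise $Q$ over all settings. For fixed conductances at levels 2 and
3, the value $Q$ is non-decreasing in each $\phi(u_i)$ and $\phi(v_i)$.
Both of these increase with the resistance of $Fu_i$ and decrease with that
of $v_iS$. So we may give these two edges resistances $1$ and $1/\lambda$.
As the edge $u_iv_i$ varies, $y_i:=\phi(u_i)$ then ranges over $[y_-,y_+]$,
and $\phi(v_i)=1-y_i/\lambda\geq1/2$. The largest possible value of
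$\phi(z_{ij})$ is
\[
\frac{\lambda\max(y_i,y_j)+\min(y_i,y_j)}{\lambda+1}
=\frac{y_i+y_j}2+\theta|y_i-y_j|\leq\frac12 .
\]
It is therefore best to give maximal conductance to the edges from $s$ to
the vertices $v_i$, and minimal conductance to the other edges at $s$. The
four edges belonging to $ij$ then contribute
\[
\left(\frac{y_i+y_j}2+\theta|y_i-y_j|-\frac12\right)
+\frac{\lambda-y_i-y_j}2-\frac w2
=\theta|y_i-y_j|-\frac{\nu(\alpha+\beta)}2
\]
to $Q$. The sum of these terms is convex in $y$, so it is maximised with
every $y_i\in\{y_-,y_+\}$. Hence
\[
\max Q=\nu\left(\mathrm{maxcut}-\frac{(\alpha+\beta)m}2\right).
\]
Put $\gamma=\nu(\alpha-\beta)/16$. In the positive case of
Lemma~\ref{lem:cut}, some setting has $\phi(s)\geq1/2+\gamma$. In the
negative case, every setting has $\phi(s)\leq1/2-\gamma$.

\emph{Step 2: amplification.} Choose an odd constant $q$ with
$\exp(-2\gamma^2q)\leq\varepsilon/3$. Take vertices $o_{j,i}$ for
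$0\leq i\leq j\leq q$, identifying $o_{q,i}$ with $S$ if $i>q/2$ and with
$F$ otherwise. For $0\leq i\leq j<q$, insert a copy of the gadget in which
the roles of $s$, $S$ and $F$ are played by $o_{j,i}$, $o_{j+1,i+1}$ and
$o_{j+1,i}$. Placing the copies with larger $j$ in earlier layers gives a
layered network with $\ell=3q$. Its initial vertex is $s=o_{0,0}$.

By linearity, the ideal potential satisfies
\[
\phi(o_{j,i})=p_{j,i}\,\phi(o_{j+1,i+1})+(1-p_{j,i})\,\phi(o_{j+1,i}),
\]
where $p_{j,i}$ is the value which the setting of that copy produces in
Step 1. So $\phi(s)$ is the probability of a majority of successes in $q$
trials, where the chance of success after $j$ trials and $i$ successes is
$p_{j,i}$. In the positive case, all $p_{j,i}$ can be made at least
$1/2+\gamma$. In the negative case, all are at most $1/2-\gamma$. Couple
the trials with independent ones and apply Hoeffding's inequality. This
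gives $\phi(s)\geq1-\varepsilon/3$ for some setting in the first case, and
$\phi(s)\leq\varepsilon/3$ for all settings in the second.

\emph{Step 3: from ideal to true potentials.} Let $T$ be the number of
edges, and let $\Gamma$ be a constant such that $1$, $1/2$ and $w$ lie in
$[1/\Gamma,\Gamma]$. For a positive integer $K$, multiply all conductances
of level $j$ by $K^{-j}$. This leaves the ideal potentials unchanged.

Fix a setting, and let $\psi$ be the true potential minus the ideal one.
Apply Lemma~\ref{lem:inject} to the edges of level $j$ on the vertex set
$V_0\cup\dots\cup V_j$, with $Z=V_0\cup\dots\cup V_{j-1}$. The failure of
$\psi$ to be harmonic on $V_j$ is due to the true currents in edges of
higher level. Each such edge has at most one end in $V_j$ and carries a
current of at most $2\Gamma K^{-j-1}$. So we may take
$J=2T\Gamma K^{-j-1}$ and $R=T\Gamma K^j$. Induction on $j$ gives
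$|\psi|\leq2\ell T^2\Gamma^2/K$. This is at most $\varepsilon/3$ for a
suitable $K=O(T^2)$.

Call the resulting network $\mathcal{N}$. After scaling by a constant, its
nominal resistances $r_e$ are positive integers. Their maximum $r_{\max}$
is polynomial in $T$, because $\ell$ is constant.

\emph{Step 4: identical edges and degree three.} Replace each vertex $v$ of
$\mathcal{N}$ by a path, its \emph{cluster}, with one vertex for each edge
at $v$. The first vertex of the cluster inherits the name and role of $v$.
Replace each edge $e$ by a \emph{long path} of $Dr_e$ edges between the
corresponding cluster vertices, where $D$ is a positive integer to be
chosen. All edges of the new graph have nominal conductance $1$, and its
maximum degree is three. A setting of the new graph gives the long path for
$e$ an effective conductance $c_e/D$, where $c$ is a setting of
$\mathcal{N}$. Every setting of $\mathcal{N}$ arises in this way.

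Each long path carries a current of at most $2/D$. The current in a cluster
edge is a signed sum of the currents in the long paths attached on its side
away from the first vertex, so it is at most $2T/D$. Hence the potential
varies by at most $2T^2/D$ within a cluster. Let $\phi'$ be the restriction
of the potential to the first vertices. No net current leaves the cluster
of an inner vertex $v$, and $c_e\leq2$, so in $\mathcal{N}$ we have
\[
\Bigl|\sum_{e=vu}c_e\bigl(\phi'(v)-\phi'(u)\bigr)\Bigr|
\leq\frac{8T^2\deg v}{D}.
\]
Apply Lemma~\ref{lem:inject} with $Z=\{S,F\}$, $J=16T^3/D$ and
$R=Tr_{\max}$. It shows that $\phi'$ differs from the potential of
$\mathcal{N}$ under $c$ by at most $16T^4r_{\max}/D$. A polynomially large
$D$ makes this at most $\varepsilon/3$.

The three errors add up to at most $\varepsilon$. Divide all conductances
by $8$ and give the inner self-loops the interval $[1/4,1]$. The row
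conditions always hold, so we obtain an uncoupled SIMC with
$\epsilon$-known structure which satisfies the first restriction.

For the second restriction, return to the graph before this last scaling,
where each resistance ranges over $[1/\lambda,1]$. Replace each edge by
three edges in series. The outer two have fixed resistance $1/8$, and the
middle one has resistance in $[1/\lambda-1/4,\,3/4]$. The achievable
potentials at the old vertices are unchanged, the uncertain edges form a
matching, and all conductances lie in $[4/3,8]$. Dividing by $32$ and
adding the same self-loops completes the proof.
\end{proof}

\begin{thebibliography}{ALMSS98}

\bibitem[AAM22]{AAM22}
M.~Abrahamsen, A.~Adamaszek and T.~Miltzow.
The art gallery problem is $\exists\mathbb{R}$-complete.
\emph{Journal of the ACM}, 69(1), 2022.

\bibitem[ALMSS98]{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy.
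Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3), 1998.

\bibitem[AVB21]{AVB21}
G.~Angeris, J.~Vu\v{c}kovi\'c and S.~Boyd.
Convex restrictions in physical design.
\emph{Scientific Reports}, 11, 2021.

\bibitem[BDX04]{BDX04}
S.~Boyd, P.~Diaconis and L.~Xiao.
Fastest mixing Markov chain on a graph.
\emph{SIAM Review}, 46(4), 2004.

\bibitem[CHK13]{CHK13}
T.~Chen, T.~Han and M.~Kwiatkowska.
On the complexity of model checking interval-valued discrete time Markov
chains. \emph{Information Processing Letters}, 113(7), 2013.

\bibitem[Cho17]{Cho17}
V.~Chonev.
Reachability in augmented interval Markov chains.
arXiv:1701.02996, 2017. Also in \emph{Reachability Problems}, 2019.

\bibitem[DS84]{DS84}
P.~G.~Doyle and J.~L.~Snell.
\emph{Random Walks and Electric Networks}.
Mathematical Association of America, 1984.

\bibitem[GBS08]{GBS08}
A.~Ghosh, S.~Boyd and A.~Saberi.
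Minimizing effective resistance of a graph.
\emph{SIAM Review}, 50(1), 2008.

\bibitem[JKPW21]{JKPW21}
S.~Junges, J.-P.~Katoen, G.~A.~P\'erez and T.~Winkler.
The complexity of reachability in parametric Markov decision processes.
\emph{Journal of Computer and System Sciences}, 119, 2021.

\bibitem[JL91]{JL91}
B.~Jonsson and K.~G.~Larsen.
Specification and refinement of probabilistic processes.
In \emph{LICS}, 1991.

\bibitem[Kol93]{Kol93}
L.~V.~Kolev.
\emph{Interval Methods for Circuit Analysis}. World Scientific, 1993.

\bibitem[Lyo87]{Lyo87}
T.~Lyons.
Instability of the Liouville property for quasi-isometric Riemannian
manifolds and reversible Markov chains.
\emph{Journal of Differential Geometry}, 26, 1987.

\bibitem[PR93]{PR93}
S.~Poljak and J.~Rohn.
Checking robust nonsingularity is NP-hard.
\emph{Mathematics of Control, Signals and Systems}, 6, 1993.

\bibitem[PY91]{PY91}
C.~H.~Papadimitriou and M.~Yannakakis.
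Optimization, approximation, and complexity classes.
\emph{Journal of Computer and System Sciences}, 43(3), 1991.

\bibitem[RK95]{RK95}
J.~Rohn and V.~Kreinovich.
Computing exact componentwise bounds on solutions of linear systems with
interval data is NP-hard.
\emph{SIAM Journal on Matrix Analysis and Applications}, 16(2), 1995.

\bibitem[SCM24]{SCM24}
M.~Schaefer, J.~Cardinal and T.~Miltzow.
The existential theory of the reals as a complexity class: a compendium.
arXiv:2407.18006, 2024.

\bibitem[Sku16]{Sku16}
D.~\v{S}kulj.
Random walks on graphs with interval weights and precise marginals.
\emph{International Journal of Approximate Reasoning}, 73, 2016.

\bibitem[SP26]{SP26}
M.~Suilen and G.~A.~P\'erez.
The complete computational complexity of discounted robust Markov decision
processes. arXiv:2612.22698, 2026.

\end{thebibliography}
\end{document}
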